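\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\glo}{\underline g}
\newcommand{\ghi}{\overline g}

\begin{document}

\title{A Sharp Computational Threshold for Mixed-Integer Convex Programs\\ with Indicators, Bounded Variables and Random Linear Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth convex programs with indicator variables and independent random linear costs. Suppose each continuous variable ranges over an interval of length at most $B$, each cost has density at most $\phi$, and the bounds on the off-diagonal Hessian entries sum to at most $\rho$ in each row. We prove that the complexity of this class changes at $\phi B\rho=1$. For any fixed value below one, a recursive form of coordinate-optimality presolve fixes every indicator, with a certificate, in quasi-polynomial time with high probability. On graphs of bounded degree, polynomially many convex subproblems yield an exact optimum with high probability, whatever the treewidth and sign pattern. Both bounds assume that $B$ is at most a constant times a lower bound on the magnitude of active variables. For any fixed value above one, even approximating the optimum is intractable unless $\mathsf{NP}\subseteq\mathsf{BPP}$, already for quadratic objectives of some bounded degree and for uniform or Gaussian noise. For unit-diagonal $\ell_0$-penalized quadratic programs with penalty $\lambda$, Gaussian noise of level $\sigma$ and big-$M$ bound of order $\sqrt\lambda$, the critical coupling is asymptotic to $\sigma\sqrt{\pi/\lambda}$ as $\lambda/\sigma^2\to\infty$.

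\smallskip\noindent\textbf{Mathematics Subject Classification:} 90C11, 90C20, 90C60
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n,\ z\in\{0,1\}^n}\ f(x)+c^\top x+\sum_{i=1}^n\lambda_iz_i
\quad\text{s.t.}\quad l_iz_i\le x_i\le u_iz_i,\quad i=1,\dots,n,
\end{equation}
where $f$ is convex, $l_i\le0\le u_i$ and $\lambda_i>0$. The function $f$, the bounds and the penalties are arbitrary. The costs $c_i$ are independent random variables, as they are when $c$ comes from noisy observations of an unknown signal. The main example is the big-$M$ quadratic program
\begin{equation}\label{eq:QP}
\min_{x\in\R^n,\ z\in\{0,1\}^n}\ \tfrac12x^\top Qx+c^\top x+\lambda\one^\top z
\quad\text{s.t.}\quad -Mz_i\le x_i\le Mz_i,\quad i=1,\dots,n,
\end{equation}
in which $Q\succeq0$ has unit diagonal and $M\ge\tau:=\sqrt{2\lambda}$.

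These problems are NP-hard, yet random sparse instances can be very easy. Xu, Fattahi, G\'omez and K\"u\c{c}\"ukyavuz \cite{XFGK} add constraints requiring each pair $(x_i,z_i)$ to be optimal given the other variables. With this \emph{Coordinate Optimality Reformulation} (CORe), a general solver finishes many random instances on grids and sparse graphs at or near the root node, and the authors attribute part of the gain to presolve. Their tree-size bounds do not explain this, since they need the indicators to interact through a few shared variables. On a path, exponentially many patterns can satisfy all CORe constraints. They ask which broader classes admit coordinate-wise certificates, and how presolve should use them.

Behind these questions is a quantitative one. How much noise does it take for local optimality arguments to determine the global optimum, and can any other efficient method do with less? We answer this question for the class \eqref{eq:P}. Let $B$ bound the lengths $u_i-l_i$, let $\phi$ bound the densities of the $c_i$, and let $\rho$ bound $\sum_{j\ne i}\sup|\partial_i\partial_jf|$ for every $i$. The other variables can move $\partial_if$ by at most $B\rho$, while the noise is spread over a length of at least $1/\phi$. The threshold is the point where these two lengths agree:
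\[
\phi B\rho=1.
\]
Below it, the CORe comparison, applied recursively, determines the optimal support. Above it, no polynomial-time algorithm works for the whole class unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

\subsection{Contributions}

Coordinate optimality gives an explicit $\gamma>0$ such that every nonzero entry of an optimal $x$ has magnitude at least $\gamma$. For \eqref{eq:QP}, $\gamma=\tau$. Write $K=B/\gamma$, and let $\Delta$ bound the degrees in the sparsity graph of the Hessian.
\begin{itemize}
\item We give a presolve procedure that never removes an optimal solution. For \eqref{eq:QP}, its first level is the CORe threshold rule. If $\phi B\rho\le\alpha<1$, then level $k$ leaves at most $K\alpha^kn$ indicators unfixed in expectation. For fixed $\alpha$ and $K$, it fixes all of them with high probability after $n^{O(\log n)}$ one-dimensional minimizations, on every graph (Theorem~\ref{thm:presolve}).
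\item Under the same condition, adding one variable changes the optimal support only inside a connected set whose size has an exponential tail. As a result, a simple insertion algorithm finds an exact optimum with high probability from $n^{O(K(1-\alpha)^{-3}\log2\Delta)}$ convex subproblems (Theorem~\ref{thm:exact}). A fixed number of shared variables, with couplings of any polynomial size, can be added (Corollary~\ref{cor:shared}).
\item The constant one is optimal. For each $\alpha>1$ there is a degree bound for which quadratic instances with $\phi B\rho=\alpha$ and $K=1$ cannot be solved to within $\varepsilon n$ in polynomial time, for some $\varepsilon>0$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:sharp}).
\item For \eqref{eq:QP} with uniform or Gaussian noise and $\phi\tau>1$, the critical value of $1/\rho$ lies between $\phi\tau$ and $\phi\tau+1+2M/\tau$ (Corollary~\ref{cor:bigM}).
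\end{itemize}
The polynomial-time algorithm does not certify its output. Certification comes from the presolve procedure and takes quasi-polynomial time.

\subsection{Related Work}

\paragraph{Structured quadratic problems with indicators.}
Polynomial algorithms are known for paths \cite{LFGK}, for trees \cite{BFGK1}, for Stieltjes matrices under sign conditions \cite{AG}, and for a fixed number of shared variables \cite{XFGK}. The parametric method of \cite{BFGK2} covers graphs of small treewidth under growth and margin conditions. Closest to our setting, Fattahi and G\'omez \cite{FG} treat well-conditioned banded matrices with independent random costs, and construct polynomial-size formulations that are exact with high probability. These results allow strong coupling but restrict the graph or the signs. Ours restrict the coupling, and apply to grids, expanders, mixed signs and nonquadratic objectives.

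\paragraph{Random costs and correlation decay.}
Beier and V\"ocking \cite{BV} relate smoothed polynomial time for linear binary problems to pseudopolynomial solvability. That notion requires a running time polynomial in $\phi$, so it does not locate a critical noise level for strongly NP-hard problems. The closest algorithmic work is that of Gamarnik, Goldberg and Weber \cite{GGW}. Their cavity expansion gives approximation schemes for random discrete networks, under conditions that make the ratio of coupling to noise $O(\Delta^{-2})$ for uniform costs and $O(\Delta^{-3})$ for Gaussian costs. Our condition allows a ratio of order $\Delta^{-1}$, with the best constant (Remark~\ref{rem:binary}). Counting and sampling in strong random fields are studied in \cite{HLPRW}.

\paragraph{Origins of the techniques.}
Our condition has the form of Dobrushin's uniqueness condition \cite{Dob}. Recursing along self-avoiding walks goes back to Weitz \cite{Wei}, and to \cite{GGW} for optimization. Tentative fixing is known as probing in integer programming \cite{Sav}. We use monotone comparative statics \cite{Top} and the envelope theorem \cite{MS}. Integrating the disagreement of two minimizers over a random field is familiar from the random-field Ising model \cite{AP}, and Lemma~\ref{lem:tree} is modeled on the tree-graph inequality of percolation \cite{AN}. Our main step is to freeze a variable at \emph{every} point of its interval, including points that are never optimal. This gives a contraction with no loss for continuous variables or for cycles. Deriving hardness from coexisting phases follows Sly \cite{Sly}; cliques serve as such gadgets in \cite{GKK}.

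\subsection{Outline}

Section~\ref{sec:framework} develops the recursion and the presolve procedure. Section~\ref{sec:exact} gives the polynomial-time algorithm. Section~\ref{sec:QP} treats quadratic programs and shows that the threshold is sharp. Section~\ref{sec:conclusion} lists open questions, and Appendix~\ref{app:hard} contains the hardness proof.

\section{The Recursive Coordinate Optimality Framework}\label{sec:framework}

The following assumption holds throughout.

\begin{assumption}\label{as:main}
Each $X_i:=[l_i,u_i]$ contains $0$ and has length in $(0,B]$. The function $f$ is convex and twice continuously differentiable on $\prod_iX_i$, with
\[
\partial_i^2f\le L,\qquad |\partial_i\partial_jf|\le J_{ij}=J_{ji}\quad(i\ne j),\qquad \sum_{j\ne i}J_{ij}\le\rho ,
\]
where $L>0$. The costs $c_i$ are independent and have densities $p_i\le\phi$. All other data are nonrandom.
\end{assumption}

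The graph $G$ has an edge $ij$ when $J_{ij}>0$, and $\Delta\ge1$ bounds its degrees. Let $\gamma$ be the smallest nonzero number among all $\sqrt{2\lambda_i/L}$, $|l_i|$ and $u_i$, and set $K=B/\gamma\ge1$. We write $|I|$ for the length of an interval $I$. Since $\lambda_i>0$, solving \eqref{eq:P} means minimizing
\[
F(x):=f(x)+c^\top x+\sum_i\lambda_i\one\{x_i\ne0\}
\]
over $\prod_iX_i$. This function is lower semicontinuous, so all minima below are attained.

A \emph{context} $Y$ consists of a set of \emph{frozen} coordinates and a nonempty closed interval $Y_j\subseteq X_j$ for each frozen $j$. Let $\Opt(Y)$ be the set of all $x$ such that $x_j\in Y_j$ for every frozen $j$, and the other coordinates jointly minimize $F$ given the frozen ones. Thus $\Opt(\emptyset)$ is the set of global minimizers. If $i$ is not frozen, then $Y[i\mapsto C]$ is the context that also freezes $i$, with interval $C$. Two facts follow from the definition:
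\begin{equation}\label{eq:facts}
\Opt(Y)\subseteq\Opt(Y[i\mapsto X_i]),\qquad \Opt(Y[i\mapsto C])\text{ does not depend on }c_i.
\end{equation}

\begin{lemma}\label{lem:gap}
If $x\in\Opt(Y)$ and $i$ is not frozen, then $x_i=0$ or $|x_i|\ge\gamma$.
\end{lemma}
\begin{proof}
Let $x_i\ne0$. The claim is clear at an endpoint of $X_i$. At an interior point, $\partial_if(x)+c_i=0$. Replacing $x_i$ by $0$ then changes $F$ by at most $Lx_i^2/2-\lambda_i$, which must be nonnegative.
\end{proof}

\subsection{The Coordinate Subproblem}

Fix $i$. For a bounded measurable $g:X_i\to\R$ and $t\in\R$, let $s^-(g,t)$ and $s^+(g,t)$ be the smallest and largest solutions of
\begin{equation}\label{eq:1d}
\min_{s\in X_i}\ \lambda_i\one\{s\ne0\}+\int_0^sg(r)\,dr+ts .
\end{equation}
The coordinate subproblem of \cite{XFGK} is the case $g(s)=\partial_if(s,x_{-i})$ and $t=c_i$.

\begin{lemma}\label{lem:area}
Let $\glo\le\ghi$ almost everywhere. Then $s^\pm(\ghi,t)\le s^\pm(\glo,t)$ for all $t$. Moreover, for $a\le b$,
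\begin{equation}\label{eq:area}
\int_a^b\bigl(s^+(\glo,t)-s^-(\ghi,t)\bigr)\,dt\ \le\ \int_{s^-(\ghi,b)}^{s^+(\glo,a)}\bigl(\ghi(s)-\glo(s)\bigr)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
The two objectives differ by the nondecreasing function $H(s)=\int_0^s(\ghi-\glo)$. Call them $\Phi$ and $\Phi+H$. Suppose $s$ minimizes $\Phi$, $s'$ minimizes $\Phi+H$, and $s<s'$. Then
\[
\Phi(s')+H(s')\le\Phi(s)+H(s)\le\Phi(s')+H(s').
\]
Equality forces $\Phi(s)=\Phi(s')$ and $H(s)=H(s')$, so both points minimize both objectives. This proves the first claim.

Let $v(t)$ and $\bar v(t)$ be the optimal values for $\glo$ and $\ghi$. They are concave and Lipschitz in $t$, and every minimizer is a supergradient. Hence $v'(t)=s^+(\glo,t)$ and $\bar v'(t)=s^-(\ghi,t)$ for almost all $t$. The left side of \eqref{eq:area} therefore equals $(\bar v-v)(a)-(\bar v-v)(b)$. Evaluating each objective at a minimizer of the other gives
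\[
(\bar v-v)(a)\le H\bigl(s^+(\glo,a)\bigr),\qquad (\bar v-v)(b)\ge H\bigl(s^-(\ghi,b)\bigr).
\]
Subtracting proves \eqref{eq:area}.
\end{proof}

\subsection{The Probing Principle}

Suppose that for each $s\in X_i$ and each neighbor $j$ of $i$ we have an interval $I_j(s)\subseteq X_j$, measurable in $s$. Let $m(s)$ be the point with $i$th coordinate $s$, with the midpoints of these intervals at the neighbors of $i$, and with zeros elsewhere. Define
\begin{equation}\label{eq:slopes}
\glo(s)=\partial_if(m(s))-\tfrac12\sum_{j\ne i}J_{ij}|I_j(s)|,\qquad
\ghi(s)=\partial_if(m(s))+\tfrac12\sum_{j\ne i}J_{ij}|I_j(s)|,
\end{equation}
and
\begin{equation}\label{eq:update}
I_i=\bigl[\,s^-(\ghi,c_i),\ s^+(\glo,c_i)\,\bigr].
\end{equation}
We call $\chi$ a \emph{response bound} if each $X_i$ carries a measure $\omega_i$ of total mass at most $\chi$ such that
\begin{equation}\label{eq:response}
\E|I_i|\le\int_{X_i}(\ghi-\glo)\,d\omega_i
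\end{equation}
for every nonrandom choice of the intervals $I_j(s)$. Letting $a\to-\infty$ and $b\to\infty$ in \eqref{eq:area} shows that $\phi$ times Lebesgue measure has this property. Hence
\begin{equation}\label{eq:chi}
\chi=\phi B\ \text{ is always a response bound.}
\end{equation}
Section~\ref{sec:QP} gives other response bounds for \eqref{eq:QP}.

\begin{proposition}[Probing principle]\label{prop:probe}
Let $Y$ be a nonrandom context in which $i$ is not frozen. Suppose the intervals $I_j(s)$ are measurable functions of $(s,c_{-i})$, and that $x_j\in I_j(s)$ for every $x\in\Opt(Y[i\mapsto\{s\}])$. Then:
\begin{enumerate}
\item[(i)] $x_i\in I_i$ for every $x\in\Opt(Y)$.
\item[(ii)] If $\chi$ is a response bound and $Z\ge0$ is a measurable function of $c_{-i}$, then
\[
\E\bigl[\,|I_i|\,Z\,\bigr]\le\sum_{j\ne i}\chi J_{ij}\,\sup_{s\in X_i}\E\bigl[\,|I_j(s)|\,Z\,\bigr].
\]
\end{enumerate}
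\end{proposition}
\begin{proof}
(i) Take $x\in\Opt(Y)$ and hold its frozen coordinates fixed. For $s\in X_i$, set the $i$th coordinate to $s$ and minimize $F$ over the remaining ones. Let $x^s$ be a minimizer, and put
\[
W(s)=F(x^s)-c_is-\lambda_i\one\{s\ne0\}.
\]
Then $x^s\in\Opt(Y[i\mapsto\{s\}])$, and $x_i$ minimizes $\lambda_i\one\{s\ne0\}+W(s)+c_is$.

The function $W$ is a minimum of uniformly Lipschitz functions, so $W(s)=W(0)+\int_0^sW'$. Let $W$ be differentiable at an interior point $s$. Up to an additive constant, $r\mapsto f(r,x^s_{-i})$ lies above $W$ and touches it at $s$. Hence $W'(s)=\partial_if(x^s)$, which lies in $[\glo(s),\ghi(s)]$ by Assumption~\ref{as:main}. Lemma~\ref{lem:area} now gives
\[
s^-(\ghi,c_i)\le s^-(W',c_i)\le x_i\le s^+(W',c_i)\le s^+(\glo,c_i).
\]

(ii) Condition on $c_{-i}$ and apply \eqref{eq:response}. Since $\omega_i$ is nonrandom,
\[
\E\bigl[\,|I_i|\,Z\,\bigr]\le\int_{X_i}\sum_{j\ne i}J_{ij}\,\E\bigl[\,|I_j(s)|\,Z\,\bigr]\,d\omega_i(s),
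\]
and $\omega_i$ has mass at most $\chi$.
\end{proof}

\subsection{The Presolve Procedure}

Algorithm~\ref{alg:probe} applies Proposition~\ref{prop:probe} recursively, with the values of $s$ grouped into $q$ cells. Each call solves at most two problems of the form \eqref{eq:1d}. Apart from the penalty term, these are convex on each cell, and they have explicit solutions when $f$ is quadratic.

\begin{algorithm}[ht]
\caption{\textsc{Probe}$(i,Y,d)$, with each $X_j$ divided into $q$ closed cells of equal length}\label{alg:probe}
\begin{algorithmic}[1]
\State If $i$ is frozen in $Y$, return $Y_i$. Otherwise, if $d=0$, return $X_i$.
\For{each cell $C$ of $X_i$ and each neighbor $j$ of $i$}
\State Set $I_j(s)\gets\textsc{Probe}(j,Y[i\mapsto C],d-1)$ for all $s\in C$. At a shared endpoint, use either cell.
\EndFor
\State Return the interval $I_i$ given by \eqref{eq:slopes} and \eqref{eq:update}.
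\end{algorithmic}
\end{algorithm}

\emph{Presolve at level $k$} computes $I=\textsc{Probe}(i,\emptyset,k)$ for each $i$. It fixes $z_i=1$ if $0\notin I$, and it fixes $z_i=0$ if $I\subset(-\gamma,\gamma)$.

\begin{theorem}[Certified presolve]\label{thm:presolve}
For every $c$, each value fixed by presolve is taken by all optimal solutions of \eqref{eq:P}. Suppose $\chi\rho\le\alpha$ for a response bound $\chi$ and some $\alpha\in(0,1)$, and let $q=\lceil\alpha^{-k}\rceil$. Then presolve at level $k$ makes at most $n(2\Delta q)^k$ calls and leaves at most $K\alpha^kn$ indicators unfixed in expectation.

In particular, for fixed $\alpha$ and $K$ and any $\eta\in(0,\frac12]$, all indicators are fixed with probability at least $1-\eta$ after $(n/\eta)^{O(\log(n/\eta))}$ calls.
\end{theorem}
\begin{proof}
We have $\Opt(Y[i\mapsto\{s\}])\subseteq\Opt(Y[i\mapsto C])$ for $s\in C$, and no call reads the cost of a frozen coordinate. By Proposition~\ref{prop:probe}(i) and induction on $d$, the output of $\textsc{Probe}(i,Y,d)$ contains $x_i$ for every $x\in\Opt(Y)$. With Lemma~\ref{lem:gap}, this proves the first claim.

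Next let $d\le k$, and let every interval of $Y$ be a cell. We claim that the output has expected length at most $\alpha^dB$. If $i$ is frozen, the length is at most $B/q\le\alpha^dB$. If $d=0$, it is at most $B$. Otherwise, Proposition~\ref{prop:probe}(ii) with $Z=1$ and induction give the bound $\chi\rho\,\alpha^{d-1}B\le\alpha^dB$.

An indicator stays unfixed only if $|I|\ge\gamma$. By Markov's inequality this has probability at most $K\alpha^k$. Each call makes at most $\Delta q$ recursive calls, which gives the count. For the last claim, take $k=\lceil\ln(Kn/\eta)/\ln(1/\alpha)\rceil$ and $\Delta\le n$.
\end{proof}

\begin{remark}[Relation to CORe]
For \eqref{eq:QP}, level one bounds $c_i+\sum_{j\ne i}Q_{ij}x_j$ by interval arithmetic and compares the result with $\pm\tau$. This is the threshold rule of \cite{XFGK}. Higher levels compare the values of $x_i$ while the other variables adjust. They can therefore remove coordinate-wise minima, which the CORe constraints keep.
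\end{remark}

\section{Exact Solution Below the Threshold}\label{sec:exact}

The fine cells at every depth make presolve quasi-polynomial, even when degrees are bounded. To reach polynomial time we use the recursion only in the analysis. Throughout this section, $\chi$ is a response bound, $\chi\rho\le\alpha<1$, and $\varepsilon=1-\alpha$.

\subsection{Locality of Support Changes}

Fix $v\in\{1,\dots,n\}$. For a set $U$ with $v\in U\subseteq\{1,\dots,v\}$, let $Y^U$ freeze each $j>v$ with interval $\{0\}$ and each $j\in U$ with interval $X_j$. Define
\[
D=\bigl\{\,i<v:\ \one\{x_i\ne0\}\text{ is not constant on }\Opt(Y^{\{v\}})\,\bigr\}.
\]
These are the indicators that can change as $x_v$ moves through $X_v$.

Call a subtree of $G[\{1,\dots,v\}]$ an \emph{$S$-tree} if it contains $S\cup\{v\}$ and all its leaves other than $v$ lie in $S$. Let $\st(S)$ be the least number of edges in an $S$-tree, or $\infty$ if there is none. For a tree or path $T$, let $e(T)$ be its number of edges and put $A(T)=\prod_{ij\in E(T)}\chi J_{ij}$.

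\begin{lemma}[Tree bound]\label{lem:tree}
For every $S\subseteq\{1,\dots,v-1\}$,
\[
\PP(S\subseteq D)\le K^{|S|}\sum_{T\text{ an }S\text{-tree}}A(T).
\]
\end{lemma}
\begin{proof}
Let $w_j(Y)$ be the length of the smallest interval containing $\{x_j:x\in\Opt(Y)\}$. The endpoints of this interval are semicontinuous, hence measurable, in $c$ and in the values of coordinates frozen at single points. This is because the optimal value over the unfrozen coordinates is continuous in these data. Proposition~\ref{prop:probe} applied to these intervals gives
\begin{equation}\label{eq:step}
\E[w_i(Y)Z]\le\sum_{j\ne i}\chi J_{ij}\sup_{s\in X_i}\E\bigl[w_j(Y[i\mapsto\{s\}])\,Z\bigr]
\end{equation}
whenever $i$ is not frozen in $Y$ and $Z\ge0$ does not depend on $c_i$.

Set
\[
Z_S(U)=\prod_{i\in S\setminus U}\min\{1,\,w_i(Y^U)/\gamma\}.
\]
By \eqref{eq:facts}, $Z_S(U)$ is nondecreasing in $U$ and does not depend on the costs indexed by $U$. By Lemma~\ref{lem:gap}, $\one\{S\subseteq D\}\le Z_S(\{v\})$.

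Suppose $S\not\subseteq U$. Let $j_0$ be the least element of $S\setminus U$, and let $S'=S\setminus\{j_0\}$. We claim that
\begin{equation}\label{eq:path}
\E Z_S(U)\le K\sum_\pi A(\pi)\,\E Z_S(U\cup\pi).
\end{equation}
Here $\pi$ runs over the self-avoiding paths in $G[\{1,\dots,v\}]$ that start at $j_0$ and end on first reaching $U$.

To prove this, start from
\[
Z_S(U)\le\gamma^{-1}\,w_{j_0}(Y^U)\,Z_{S'}(U\cup\{j_0\})
\]
and apply \eqref{eq:step} repeatedly. A typical term is
\[
\E\bigl[w_{j_r}(Y)\,Z_{S'}(U\cup\{j_0,\dots,j_r\})\bigr],
\]
where $Y$ extends $Y^U$ by freezing $j_0,\dots,j_{r-1}$ at single points, and $j_r$ is not frozen. The second factor does not depend on $c_{j_r}$, so \eqref{eq:step} applies. It produces one term for each neighbor $j$ of $j_r$, with coefficient $\chi J_{j_rj}$. There are three cases.
\begin{itemize}
\item If $j>v$ or $j\in\{j_0,\dots,j_{r-1}\}$, then $w_j=0$ and the term vanishes.
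\item If $j\in U$, then $w_j\le B$. The term is at most $B\,\E Z_S(U\cup\pi)$ for $\pi=(j_0,\dots,j_r,j)$, whatever the frozen points are.
\item Otherwise, put $j_{r+1}=j$ and add it to the argument of $Z_{S'}$. This can only increase the term, and it restores the typical form.
\end{itemize}
The expansion stops within $n$ steps and yields \eqref{eq:path}, since $B/\gamma=K$.

Now iterate \eqref{eq:path} from $U=\{v\}$ until $S\subseteq U$, when $Z_S(U)=1$. At most $|S|$ paths are used. They are edge-disjoint and their union is an $S$-tree. The tree determines the sequence of paths, since each path leads from the least uncovered element of $S$ toward $v$. Hence no tree is counted twice.
\end{proof}

A union bound over all possible sets $D$ would lose a constant factor in the threshold. We avoid this loss by applying Lemma~\ref{lem:tree} to a sparse random subset of $D$.

\begin{proposition}\label{prop:tail}
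For every $k\ge0$,
\[
\PP\bigl(\st(D)>k\bigr)\le2\exp\Bigl(-\frac{\varepsilon^3k}{66K}\Bigr).
\]
\end{proposition}
\begin{proof}
Put $\mu=\varepsilon^2/32$, $\zeta=e^{\varepsilon/2}$ and $\theta=\varepsilon/4$. We first show that
\begin{equation}\label{eq:gf}
\sum_S\ \sum_{T\text{ an }S\text{-tree}}\mu^{|S|}\zeta^{e(T)}A(T)\le2 .
\end{equation}
Root each tree at $v$ and call the vertices of $S$ marked. Each nonroot vertex contributes a factor $\zeta$, and a further factor $\mu$ if it is marked. A nonroot vertex without children must be marked.

We claim that the total weight of the possible branches rooted at a given nonroot vertex $i$, not counting the edge to its parent, is at most $\theta$. Use induction on a bound for the number of generations, starting from the empty sum. Dropping the requirement that different branches be disjoint, the total is at most
\[
\zeta\Bigl[(1+\mu)\prod_{j\ne i}(1+\chi J_{ij}\theta)-1\Bigr]
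\le\zeta\bigl[(1+\mu)e^{\alpha\theta}-1\bigr]
\le\zeta\,(\alpha\theta+\theta^2+2\mu)
=\zeta\,(1-\varepsilon/2)\,\theta\le\theta .
\]
The term $-1$ removes the unmarked vertex without children. At the root the total is at most $e^{\alpha\theta}\le2$, which proves \eqref{eq:gf}.

Let $r=\lceil K/\mu\rceil\le33K/\varepsilon^2$. By Lemma~\ref{lem:tree}, $\st(D)$ is finite almost surely. By the same lemma and \eqref{eq:gf},
\[
\E\sum_{S\subseteq D}r^{-|S|}\zeta^{\st(S)}\le2 .
\]
Given $D$, color its elements independently and uniformly with $r$ colors, and let $S_1,\dots,S_r$ be the color classes. Trees for these classes all contain $v$, so $\st(D)\le\sum_a\st(S_a)$. Thus $\st(S_1)$ has conditional mean at least $\st(D)/r$. Also, $S_1$ equals a given $S\subseteq D$ with probability at most $r^{-|S|}$. Jensen's inequality gives
\[
\zeta^{\st(D)/r}\le\E\bigl[\zeta^{\st(S_1)}\mid D\bigr]\le\sum_{S\subseteq D}r^{-|S|}\zeta^{\st(S)} .
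\]
Hence $\E\zeta^{\st(D)/r}\le2$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The Insertion Algorithm}

By a \emph{convex subproblem} we mean \eqref{eq:P} with $z$ fixed. When $f$ is quadratic, this is a convex quadratic program over a box.

\begin{algorithm}[ht]
\caption{Insertion with block parameter $k$}\label{alg:insert}
\begin{algorithmic}[1]
\State Set $z\gets0$.
\For{$v=1,\dots,n$}
\State List the connected vertex sets of $G[\{1,\dots,v\}]$ that contain $v$ and have at most $k+1$ elements.
\State Solve the convex subproblem for each $z'$ that agrees with $z$ outside one of these sets.
\State Replace $z$ by a $z'$ of least value.
\EndFor
\State Return $z$ and a solution $x$ of its convex subproblem.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact solution]\label{thm:exact}
Suppose $\chi\rho\le\alpha<1$ for a response bound $\chi$; in particular, $\phi B\rho\le\alpha<1$ suffices. Let $\eta\in(0,\frac12]$ and
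\[
k=\bigl\lceil66K(1-\alpha)^{-3}\ln(2n/\eta)\bigr\rceil .
\]
With probability at least $1-\eta$ over $c$, Algorithm~\ref{alg:insert} returns a global optimum of \eqref{eq:P}. It solves at most
\[
2n(2\Delta)^{2k}=(n/\eta)^{O(K(1-\alpha)^{-3}\log2\Delta)}
\]
convex subproblems. This is polynomial in $n/\eta$ for fixed $\alpha$, $K$ and $\Delta$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:tail}, with probability at least $1-\eta$ we have $\st(D)\le k$ for all $n$ choices of $v$. Assume this event. Let $P_v$ be problem \eqref{eq:P} with $z_j=0$ for all $j>v$. We show by induction that $z$ is optimal for $P_v$ after step $v$. The case $v=0$ is trivial.

Let $(x,z)$ be optimal for $P_{v-1}$ and $(x',z')$ be optimal for $P_v$. The penalties are positive, so $z$ and $z'$ indicate the supports of $x$ and $x'$. Both $x$ and $x'$ lie in $\Opt(Y^{\{v\}})$, so $z$ and $z'$ agree outside $D\cup\{v\}$. This set lies in a tree with at most $k$ edges. Hence $z'$ is among the candidates at step $v$. All candidates are feasible for $P_v$, so the best one is optimal.

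A connected set with $j+1$ elements that contains $v$ is traced by a closed walk of length $2j$ from $v$. Each step therefore has at most $(k+1)\Delta^{2k}2^{k+1}\le2(2\Delta)^{2k}$ candidates.
\end{proof}

\subsection{Shared Continuous Variables}

The bounds of \cite{XFGK} apply when fixing a few variables $y$ makes the coordinates of $x$ separable. With random costs, it is enough that fixing $y$ brings the problem below the threshold.

\begin{corollary}\label{cor:shared}
Replace $f(x)$ in \eqref{eq:P} by a jointly convex $f(x,y)$, with $y\in[0,1]^m$ also to be optimized. Suppose $f$ is $\Lambda$-Lipschitz in $y$ for the maximum norm, and every $f(\cdot,y)$ satisfies Assumption~\ref{as:main} with the same $J$ and $L$. Let $\phi B\rho\le\alpha<1$, and fix $m$, $\alpha$, $K$ and $\Delta$. Then a global optimum is found with probability at least $1-\eta$ from a number of convex subproblems polynomial in $n$, $1/\eta$ and $\Lambda\phi/\gamma$.
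\end{corollary}
\begin{proof}
Let $\delta=\eta\gamma^2/(16n\phi B)$. Take a grid in $[0,1]^m$ with spacing at most $\delta/\Lambda$ and with $N\le(2+\Lambda/\delta)^m$ points. At each grid point, run Algorithm~\ref{alg:insert} with failure probability $\eta/(2N)$. For each support obtained, optimize over $(x,y)$, and return the best solution. If all runs succeed, the grid point nearest an optimal $y$ yields a solution within $\delta$ of the optimal value. By Lemma~\ref{lem:gap}, its support is optimal unless two $\delta$-optimal solutions differ by at least $\gamma$ in some coordinate $x_i$.

We bound the probability of this event by an isolation argument in the style of \cite{BV}. Fix $c_{-i}$, and let $V(t)$ be the optimal value when $c_i=t$. This function is concave, with slopes in $X_i$. Put $h=4\delta/\gamma$. If the event occurs at $t$, use the solution with smaller $x_i$ at $t+h$ and the other at $t-h$. This gives
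\[
2V(t)-V(t+h)-V(t-h)\ge h\gamma-2\delta=2\delta .
\]
The left side is nonnegative for all $t$. Its integral over $\R$ is $h^2$ times the total change in slope, so it is at most $h^2B$. The event thus has probability at most $\phi h^2B/(2\delta)=\eta/(2n)$. A union bound finishes the proof.
\end{proof}

\section{Quadratic Programs with Indicators}\label{sec:QP}

In this section $f(x)=\frac12x^\top Qx$ and $J_{ij}=|Q_{ij}|$. Except in Remark~\ref{rem:binary}, $Q$ has unit diagonal, $L=1$, and all penalties equal $\lambda=\tau^2/2$.

\subsection{Hardness Above the Threshold}

As usual for random real inputs, an algorithm may read as many bits of each $c_i$ as its running time allows.

\begin{theorem}\label{thm:hard}
Fix $\tau>0$, a compact interval $X\supseteq[0,\tau]$, and a uniform or Gaussian law with maximum density $\phi$. Let $\rho<1$ satisfy $\phi\tau\rho>1$. Then there are constants $\Delta$, $\bar c$ and $\varepsilon>0$ with the following property. Consider the instances with $X_i=X$, degrees at most $\Delta$ and $\sum_{j\ne i}|Q_{ij}|\le\rho$, in which the variables $c_i-\bar c$ are independent with the given law. Suppose a polynomial-time algorithm finds the optimal value to within $\varepsilon n$ with probability at least $3/4$, for every such $Q$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.
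\end{theorem}

The proof is in Appendix~\ref{app:hard}. Above the threshold, a large clique of variables has two distinct states of nearly equal cost in spite of the noise, so it can store one bit.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\alpha>0$ with $\alpha\ne1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\alpha<1$.
\item[(ii)] For all fixed $\Delta$ and $K$, some polynomial-time algorithm finds an optimal support, with probability at least $3/4$, for every quadratic instance of \eqref{eq:P} with these parameters and $\phi B\rho\le\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\alpha<1$, apply Theorem~\ref{thm:exact}. Polynomially many bits of $c$ suffice. Indeed, by the isolation argument in Corollary~\ref{cor:shared}, with high probability rounding $c$ finely enough changes the optimal support of no problem $P_v$. If $\alpha>1$, apply Theorem~\ref{thm:hard} with $\tau=1$, $X=[0,1]$, $\rho=1/2$ and $\phi=2\alpha$. These instances have $B=K=1$, and an optimal support gives the optimal value by one convex subproblem.
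\end{proof}

\subsection{The Big-$M$ Formulation}

For \eqref{eq:QP} we have $B=2M$, $\gamma=\tau$ and $K=2M/\tau$. The bound $\chi=2\phi M$ treats the whole interval as one possible jump, although the coordinate minimizer jumps only by $\tau$. The next result uses this.

\begin{proposition}\label{prop:QP}
The following are response bounds for \eqref{eq:QP}:
\begin{enumerate}
\item[(i)] $\chi=1+\phi(\tau+2\rho M)$, if the densities $p_i$ are unimodal;
\item[(ii)] $\chi=2M\max_i\sup\{p_i(t):|t|\ge\tau-\rho M\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $T(t)$ denote any minimizer of $s^2/2+\lambda\one\{s\ne0\}-ts$ over $[-M,M]$. Either $|t|\le\tau$ and $T(t)=0$, or $|t|\ge\tau$ and $T(t)$ is the projection of $t$ onto $[-M,M]$. Checking these cases gives
\begin{equation}\label{eq:jump}
T(t')-T(t)\le t'-t+\tau\qquad\text{for }t\le t'.
\end{equation}
The functions in \eqref{eq:slopes} satisfy $s-\rho M\le\glo(s)\le\ghi(s)\le s+\rho M$. Let $T^+$ and $T^-$ be the largest and smallest choices of $T$. By Lemma~\ref{lem:area},
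\begin{equation}\label{eq:sandwich}
T^-(-t-\rho M)\le s^-(\ghi,t)\le s^+(\glo,t)\le T^+(-t+\rho M).
\end{equation}

(i) For $0<h<\sup p_i$, the set $\{p_i>h\}$ is an interval with endpoints $a_h\le b_h$, and $\int(b_h-a_h)\,dh=1$. Let
\[
R_h=\bigl[\,T^-(-b_h-\rho M),\ T^+(-a_h+\rho M)\,\bigr].
\]
Write $p_i=\int\one\{p_i>h\}\,dh$. Then \eqref{eq:area} and \eqref{eq:sandwich} give $\E|I_i|\le\int\!\int_{R_h}(\ghi-\glo)\,ds\,dh$. This is \eqref{eq:response} for a measure of mass $\int|R_h|\,dh$. By \eqref{eq:jump}, $|R_h|\le b_h-a_h+2\rho M+\tau$, so the mass is at most $1+\phi(\tau+2\rho M)$.

(ii) By \eqref{eq:sandwich}, $I_i=\{0\}$ when $|c_i|<\tau-\rho M$. Hence only the density outside this range enters the derivation of \eqref{eq:chi}.
\end{proof}

\begin{corollary}\label{cor:bigM}
Fix $\tau$, $M\ge\tau$ and $\rho>0$. Let the costs in \eqref{eq:QP} have arbitrary means and independent uniform or Gaussian noise with maximum density $\phi$, also fixed.
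\begin{enumerate}
\item[(i)] If $1/\rho>\phi\tau+1+2M/\tau$, then Theorems~\ref{thm:presolve} and~\ref{thm:exact} apply. In particular, \eqref{eq:QP} is solved exactly in polynomial time with high probability for every fixed $\Delta$.
\item[(ii)] If $1<1/\rho<\phi\tau$, then for some $\Delta$ no such algorithm exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), $\phi\rho<1/\tau$. The bound in Proposition~\ref{prop:QP}(i) is then less than $1+\phi\tau+2M/\tau<1/\rho$. Case (ii) is Theorem~\ref{thm:hard} with $X=[-M,M]$.
\end{proof}

For Gaussian noise with standard deviation $\sigma$, we have $\phi\tau=\sqrt{\lambda/\pi}/\sigma$. As $\lambda/\sigma^2\to\infty$ with $M/\tau$ bounded, both bounds on the critical $\rho$ are therefore $(1+o(1))\,\sigma\sqrt{\pi/\lambda}$.

\subsection{Role of Regularization}

Corollary~\ref{cor:bigM} lets the mean of every cost lie near the activation threshold, so a larger penalty only makes the jumps larger. With centered costs, a large penalty helps. If $c_i\sim N(0,\sigma^2)$ and $\tau>\rho M$, then Proposition~\ref{prop:QP}(ii) shows that Theorems~\ref{thm:presolve} and~\ref{thm:exact} apply whenever
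\[
\alpha:=\frac{2\rho M}{\sigma\sqrt{2\pi}}\exp\Bigl(-\frac{(\tau-\rho M)^2}{2\sigma^2}\Bigr)<1 .
\]
This agrees qualitatively with the finding in \cite{XFGK} that CORe improves quickly as the penalty grows. We do not claim that the condition covers those experiments, whose random-graph instances have dependent costs and strong coupling.

\begin{remark}[Binary variables]\label{rem:binary}
Let $A$ be symmetric, with zero diagonal and absolute row sums at most $\rho$. Minimizing $\frac12z^\top Az+h^\top z$ over $\{0,1\}^n$ is the case $Q=A+\rho I$, $X_i=[0,1]$, $\lambda_i=\rho/2$ and $c=h-\rho\one$ of \eqref{eq:P}. Indeed $\gamma=1$, so optimal points are binary by Lemma~\ref{lem:gap}, and the two objectives agree on binary points. Theorem~\ref{thm:exact} thus applies when $\phi\rho<1$.

In \cite[Theorem~1]{GGW}, node and edge rewards are uniform on $[-I_1,I_1]$ and $[-I_2,I_2]$. With $\beta=5I_2/(2I_1)$, that theorem gives an additive approximation scheme when $\beta(\Delta-1)^2<1$. Conditioning on the edge rewards gives $\phi=1/(2I_1)$ and $\rho\le4I_2\Delta$. We therefore obtain an exact optimum with high probability when $\beta\Delta<5/4$, which is a weaker condition for all $\Delta\ge3$.
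\end{remark}

\section{Conclusion}\label{sec:conclusion}

For convex programs with indicators, bounded variables and independent random costs, the product $\phi B\rho$ separates two regimes. Below one, and for bounded $K$, recursive coordinate optimality certifies the optimal support with high probability, and bounded-degree instances need only polynomially many convex subproblems. Above one, the class is hard even to approximate. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time method extends the range that local arguments reach.

Several questions remain. We do not know whether a certificate can be found in polynomial time throughout the tractable regime, or whether the exponent in Theorem~\ref{thm:exact} must depend on $\Delta$ and $K$. The case $\phi B\rho=1$ is open, as is the exact threshold for a given degree bound. For \eqref{eq:QP}, the critical value of $1/\rho$ is determined only up to the additive term $1+2M/\tau$. Finally, our constants are far from practical, and it would be useful to test the first few levels of Algorithm~\ref{alg:probe} inside a solver.

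\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following result of Berman and Karpinski \cite{BK}. There is an $\varepsilon_0>0$ such that it is NP-hard to estimate the maximum cut size $\operatorname{mc}(H)$ of a $3$-regular graph $H$ on $\nu$ vertices to within $\varepsilon_0\nu$. All constants below are independent of $H$, and $B=|X|$.

\medskip\noindent\textbf{Step 1: A scalar function with two minimizers.}
Let $\xi$ have the given law, and define
\[
h(t)=\min_{s\in X}\bigl\{s^2/2+\lambda\one\{s\ne0\}-ts\bigr\},\qquad
\psi(t)=\E\bigl[h(t-\xi)-h(-\xi)\bigr].
\]
Both functions are concave and $B$-Lipschitz. Almost everywhere, $-h'(t)$ is the minimizer in the definition of $h$. It is nondecreasing, equals $0$ for $0\le t<\tau$, and is at least $\tau$ for $t>\tau$. Therefore, for $t<t'$,
\[
\psi'(t)-\psi'(t')\ge\tau\,\PP(t-\tau<\xi<t'-\tau).
\]
Choose $a$ with $1/(\phi\tau)<a<\rho$. For suitable $t<t'$, the right side exceeds $(t'-t)/a$. Hence $t^2/(2a)+\psi(t)$ is not convex. It is continuous and grows superlinearly, so some supporting line touches its graph at two or more points. Thus there are $b,b_0\in\R$ such that
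\[
\Psi(t):=t^2/(2a)+\psi(t)-bt-b_0
\]
is nonnegative and has at least two zeros. Write its smallest and largest zeros as $\bar t-d$ and $\bar t+d$, where $d>0$.

\medskip\noindent\textbf{Step 2: The instance.}
Let $\kappa>0$ satisfy $a+3\kappa\le\rho$ and $6\kappa\le a$. Let $A_H$ be the adjacency matrix of $H$, and put $C=aI-\kappa A_H\succ0$. Create $N$ variables $x_{v,1},\dots,x_{v,N}$ for each vertex $v$ of $H$, so that $n=N\nu$. The matrix $Q$ has unit diagonal, and
\[
Q_{(u,i),(v,j)}=-C_{uv}/N\qquad\text{for }(u,i)\ne(v,j).
\]
Its off-diagonal absolute row sums are at most $\rho<1$, so $Q\succ0$. Its degrees are at most $\Delta=4N$. The costs are $c_{v,i}=\bar c+\xi_{v,i}$, where the $\xi_{v,i}$ are independent copies of $\xi$ and
\[
\bar c=-(a-3\kappa)\bigl(b+3\kappa\bar t/a^2\bigr).
\]

\medskip\noindent\textbf{Step 3: Reduction to one variable per vertex.}
Let $y_v=\frac1N\sum_ix_{v,i}$. The off-diagonal part of $\frac12x^\top Qx$ equals $-\frac N2y^\top Cy+\frac a{2N}\|x\|_2^2$, and the last term is at most $aB^2\nu/2$. Also,
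\[
-\tfrac12y^\top Cy=\min_{t\in\R^\nu}\Bigl\{\tfrac12(t+\bar c\one)^\top C^{-1}(t+\bar c\one)-(t+\bar c\one)^\top y\Bigr\}.
\]
The minimum is attained at $t=Cy-\bar c\one$. We may therefore restrict $t$ to $[-R,R]^\nu$, where $R\ge|\bar t|+d$ is independent of $\kappa$ and $N$. For fixed $t$, the minimization over $x$ separates. The optimal value of the instance thus satisfies
\begin{equation}\label{eq:dual}
\frac{\mathrm{OPT}}N=\min_{t\in[-R,R]^\nu}\Bigl\{\tfrac12(t+\bar c\one)^\top C^{-1}(t+\bar c\one)+\frac1N\sum_{v,i}h(t_v-\xi_{v,i})\Bigr\}+O(\nu/N).
\end{equation}
Define the sampling errors
\[
e_v=\sup_{|t|\le R}\Bigl|\frac1N\sum_{i=1}^N\bigl(h(t-\xi_{v,i})-h(-\xi_{v,i})\bigr)-\psi(t)\Bigr|.
\]
The summands are $B$-Lipschitz in $t$ and vanish at $t=0$. The law of large numbers on a fine grid of $[-R,R]$ gives $\E e_v\to0$ as $N\to\infty$.

We have $C^{-1}\one=\one/(a-3\kappa)$, and $C^{-1}=I/a+\kappa A_H/a^2+O(\kappa^2)$ in operator norm. Substituting these and the value of $\bar c$ into \eqref{eq:dual} gives
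\begin{equation}\label{eq:reduced}
\Bigl|\frac{\mathrm{OPT}}N-\Gamma-\min_{t\in[-R,R]^\nu}\mathcal E(t)\Bigr|\le O(\kappa^2\nu)+O(\nu/N)+\sum_ve_v,
\end{equation}
where
\[
\mathcal E(t)=\sum_v\Psi(t_v)+\frac\kappa{a^2}\sum_{uv\in E(H)}(t_u-\bar t)(t_v-\bar t).
\]
Here $\Gamma$ equals $\frac1N\sum_{v,i}h(-\xi_{v,i})$ plus a constant multiple of $\nu$, so the reduction can compute it.

\medskip\noindent\textbf{Step 4: Recovering the maximum cut.}
Let $I=[\bar t-d,\bar t+d]$. The second term of $\mathcal E$ is multilinear, so its minimum over $I^\nu$ is attained at a vertex of this cube. That minimum is
\[
m_H=\frac{\kappa d^2}{a^2}\Bigl(\frac{3\nu}2-2\operatorname{mc}(H)\Bigr).
\]
Since $\Psi$ vanishes at both ends of $I$, we get $\min\mathcal E\le m_H$.

Conversely, projecting $t\in[-R,R]^\nu$ onto $I^\nu$ changes the second term by at most $C_1\kappa\sum_v\operatorname{dist}(t_v,I)$, where $C_1=6R/a^2$. Fix $\delta>0$. The function $\Psi$ is bounded away from zero on $\{s\in[-R,R]:\operatorname{dist}(s,I)\ge\delta\}$. Hence, for all small enough $\kappa$,
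\[
\Psi(s)-C_1\kappa\operatorname{dist}(s,I)\ge-C_1\kappa\delta\qquad\text{for all }s\in[-R,R].
\]
It follows that $\min\mathcal E\ge m_H-C_1\kappa\delta\nu$.

Now choose the constants in order. First take $\delta$ small, then $\kappa$ small, then $N$ large. By \eqref{eq:reduced} and Markov's inequality for $\sum_ve_v$, we can ensure that
\[
\bigl|\mathrm{OPT}/N-\Gamma-m_H\bigr|\le\frac{\kappa d^2\varepsilon_0}{2a^2}\,\nu
\]
with probability at least $0.99$. Put $\varepsilon=\kappa d^2\varepsilon_0/(2a^2)$. An estimate of $\mathrm{OPT}$ with error at most $\varepsilon n$ then gives $m_H$ to within $2\varepsilon\nu$, and hence $\operatorname{mc}(H)$ to within $\varepsilon_0\nu/2$. The remaining slack allows the fixed real constants to be replaced by rationals. Uniform and Gaussian variables can be generated efficiently to any requested precision. We obtain a randomized polynomial-time algorithm for an NP-hard problem with success probability above $2/3$, so $\mathsf{NP}\subseteq\mathsf{BPP}$. \qed

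\end{document}
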